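\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newenvironment{prf}{\noindent{\bf Proof:} }{\hspace*{\fill}$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\St}{\operatorname{St}}

\begin{document}

\title{Sybil-Proof and Collapse-Proof Mechanisms for Crowdsourcing Several Tasks: Characterization and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Crowdsourcing campaigns often use one social network to execute several tasks. We consider a planner with $m$ atomic tasks and a fixed budget, whose payments depend only on the tree joining her first recruit to the winners. We show that a mechanism is both {\em sybil-proof} and {\em collapse-proof} iff it spends a constant total and pays each proper subtree a superadditive function of the tasks executed in it. We then ask whether a mechanism that has both properties up to a factor $1+\epsilon$ must be close to one that has them exactly. Distance is the largest discrepancy in the reward of a connected group of agents, as a fraction of the budget. For mechanisms that treat the tasks as identical, the worst-case distance is $\Theta(\min\{1,\epsilon\})$, uniformly in $m$. For mechanisms that may distinguish the tasks, it is $\Theta(\min\{1,\epsilon\sqrt m\})$. In both cases, the intermediate agents who execute no task and have only one successful recruit share an $O(\epsilon)$ fraction of the budget, however large $m$ is.
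\end{abstract}

\section{Introduction}
A planner who cannot reach the right people directly can pay others to find them. The best known demonstration is the DARPA Red Balloon Challenge, whose winning team rewarded the finder of each balloon and the chain of referrals leading to that finder~\cite{pickard}. Such rewards invite two opposite manipulations. In a {\em sybil attack}, one agent poses as several. In a {\em collapse attack}, identified by Nath, Dayama, Garg, Narahari and Zou~\cite{nath}, several connected agents pose as one. For a single task, Nath et al.\ proved that a mechanism resisting both attacks cannot pay everyone on the winning chain. They also showed that everyone can be paid if a sybil attack is allowed to gain a factor $1+\epsilon$.

The challenge, however, had ten balloons. With several tasks, the winning chain becomes a tree, and a group can collapse across many branches at once. This raises two questions. Which mechanisms resist both attacks? And does a tolerance of $\epsilon$ only perturb these mechanisms, or does it permit substantially different payments? The second answer turns out to depend on which of two settings the planner is in.

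\noindent{\bf Distinguishable Tasks.} Rewards may depend on which tasks were executed where. Different queries posed to the same network are an example.

\noindent{\bf Identical Tasks.} Rewards depend only on the shape of the tree and on how many tasks each agent executed. The balloons are an example.

In this paper, we characterize the mechanisms that resist both attacks exactly. For each setting, we then determine up to absolute constants how far an approximately resistant mechanism can be from all of them.

\section{Prior Work}
The closest work falls into three groups.\\
{\bf Single Task:} Query incentive networks were introduced by Kleinberg and Raghavan~\cite{kr}, and sybil attacks on referral chains were analyzed in~\cite{babaioff,chen}. Our properties are those of Nath et al.~\cite{nath}. Zhang, Zhang and Zhao~\cite[Theorem 1]{zzz} showed that the nonnegative chain mechanisms resisting both attacks are the {\em two-headed} ones, which pay fixed amounts to the first agent and to the winner. (Theorem 2 of~\cite{nath} omits the payment to the first agent.) Further relaxations appear in~\cite{zzz,zt}. All these papers reward a single chain.\\
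{\bf Incentive Trees:} Sybil-proof rewards on whole trees are studied in~\cite{dm,emek,lm,zmj}. The Pachira lottery tree of Douceur and Moscibroda~\cite{dm} assigns to a node a convex function of its subtree's contribution, minus the same function summed over its children's subtrees. The telescoping formula in Section~\ref{sec:exact} is theirs, with a set function in place of the convex function. What we add there is that the two properties force this formula. Ju~\cite{ju} characterizes division rules immune to reallocation within connected coalitions of a fixed network.\\
{\bf Stability:} Kalton and Roberts~\cite{kalton} proved that a nearly additive set function is close to an additive one, with a loss independent of the ground set; see also~\cite{cddk,fft}. Our problem leads to a nearly additive function that is defined only on families of pairwise disjoint sets. Their theorem does not apply to this domain, and the loss does grow. As in~\cite{cddk,fft}, we use duality to pass to a distribution over inputs. Recovering a global function from nearly consistent local ones is also the theme of direct product testing~\cite{ds}.

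\section{Contributions and Outline}
Throughout, rewards are nonnegative, respect a budget, and depend only on the winning tree defined in Section~\ref{sec:model}. The paper departs from earlier work in two respects.\\
{\bf (1) Collapse-Proofness on Trees:} We treat any number $m$ of tasks and assume no functional form for the rewards.\\
{\bf (2) All Approximate Mechanisms:} Earlier papers construct approximately resistant mechanisms, or optimize a criterion over them. We bound the whole class.

The specific results are as follows.
\begin{enumerate}
\item The sybil-proof and collapse-proof mechanisms are parametrized by a superadditive set function and a total payment (Theorem~\ref{thm:char}). They can pay every winner and every agent at whom successful branches meet, and we find the cheapest way to do so (Theorem~\ref{thm:branch}).
\item If both attacks gain at most a factor $1+\epsilon$, the remaining intermediate agents share an $O(\epsilon)$ fraction of the budget, for every $m$ (Theorem~\ref{thm:relay}).
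\item Our main result is that the largest distance of such a mechanism from the exact ones, measured on connected groups, is $\Theta(\min\{1,\epsilon\sqrt m\})$ (Theorem~\ref{thm:general}).
\item For mechanisms that treat the tasks as identical, this distance is $\Theta(\min\{1,\epsilon\})$ (Theorem~\ref{thm:sym}).
\end{enumerate}
The upper bounds allow both properties to be approximate, while the lower bounds keep collapse-proofness exact, as in~\cite{nath}. We know of no earlier stability theorem for these properties, even for one task.

\section{The Model}\label{sec:model}
The planner has a set $M$ of $m\ge1$ atomic tasks and a budget normalized to $1$. She recruits one agent, the {\em root}, and recruitment proceeds until all tasks are executed. An agent who executes at least one task is a {\em winner}. The paths from the root to the winners form the {\em winning tree}.

Formally, a winning tree $T$ is a finite rooted tree with node set $V_T$, together with an assignment of each task to one node, such that every childless node has a task. Trees are taken up to isomorphisms preserving the root and the task labels. We write $T_x$ for the subtree consisting of $x$ and all its descendants, and $A_x$ for the nonempty set of tasks executed in $T_x$. A {\em junction} is a node with at least two children. A {\em relay} is a non-root node with one child and no task.

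A {\em mechanism} $R$ specifies a reward $R(T,x)\ge0$ for each winning tree $T$ and each $x\in V_T$. Agents outside $T$ are not paid. We put
\[R(T,C)=\sum_{x\in C}R(T,x),\qquad Y(T,x)=R(T,T_x).\]
The mechanism is {\em symmetric} if permuting the task labels leaves the rewards unchanged. This is the setting of identical tasks. If the planner has several direct recruits, the attacks below stay inside one of their trees, so our results apply to each tree with the others held fixed.

\subsection{Desirable Properties}
A {\em team} is a nonempty connected set $C\subseteq V_T$. Its {\em top} is its node nearest to the root, and $\partial C$ is the set of nodes outside $C$ whose parent is in $C$. Collapsing $C$ gives a winning tree $T/C$, in which a single node $[C]$ executes all the tasks of $C$ and has the children $\partial C$. Read backwards, this operation is a sybil attack: the agent $[C]$ creates identities below herself and distributes her tasks and recruits among them.

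\begin{definition}[Downstream Sybil-Proofness, DSP]
$R$ is DSP if $R(T,C)\le R(T/C,[C])$ for all $T$ and all teams $C$.
\end{definition}
\begin{definition}[Collapse-Proofness, CP]
$R$ is CP if $R(T/C,[C])\le R(T,C)$ for all $T$ and all teams $C$.
\end{definition}
\begin{definition}[Budget Balance, BB]
$R$ is BB if $R(T,V_T)\le1$ for all $T$.
\end{definition}
\begin{definition}[Strict Contribution Rationality, SCR]
$R$ is SCR if $R(T,x)>0$ for all $T$ and all $x\in V_T$.
\end{definition}
For $m=1$ these are the definitions of~\cite{nath}. We call a mechanism {\em exact} if it is DSP, CP and BB.

\section{Impossibility and Possibility Results}\label{sec:exact}
A function $v:2^M\to[0,\infty)$ is {\em superadditive} if $v(A)+v(A')\le v(A\cup A')$ for all disjoint $A,A'$. In particular, $v(\emptyset)=0$.

\begin{definition}[Differential Mechanism, $(v,B)$-DIFF]
Let $v$ be superadditive and $v(M)\le B\le1$. This mechanism pays $v(A_x)-\sum_cv(A_c)$ to a non-root node $x$, and $B-\sum_cv(A_c)$ to the root. In each case, $c$ ranges over the children of the node being paid.
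\end{definition}

\begin{theorem}[Characterization]\label{thm:char}
A mechanism is exact iff it is $(v,B)$-DIFF for some $v$ and $B$.
\end{theorem}
\begin{prf}
($\Leftarrow$) The rewards are nonnegative because $v$ is nonnegative and superadditive. They sum to $B$. The rewards of a team $C$ with top $x$ telescope to $v(A_x)-\sum_{c\in\partial C}v(A_c)$, with $B$ in place of $v(A_x)$ if $x$ is the root. This is also the reward of $[C]$ in $T/C$.

($\Rightarrow$) By DSP and CP, a collapse preserves the reward of the collapsing team. Collapsing the whole tree shows that the total payment is always $B$, the reward in the one-node tree. For $A\ne\emptyset$, let $v(A)$ be the reward of the leaf in the two-node tree whose leaf executes $A$, and let $v(\emptyset)=0$.

Let $x$ be a non-root node of $T$. After $T_x$ collapses, the new leaf receives $Y(T,x)$. Now collapse all the other nodes. Their joint reward and the total are unchanged, so the reward of the leaf is unchanged. Hence $Y(T,x)=v(A_x)$, and subtracting the children's subtrees gives the required formula.

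For disjoint nonempty $A,A'$, consider a non-root node with no task and two leaf children executing $A$ and $A'$. Its reward is $v(A\cup A')-v(A)-v(A')$, so $v$ is superadditive. Finally, $v(M)\le B\le1$ by nonnegativity and BB.
\end{prf}

\begin{corollary}[Impossibility Result]\label{cor:relay}
An exact mechanism pays nothing to any relay. In particular, it is not SCR.
\end{corollary}
Junctions, on the other hand, can be paid. For $\gamma,\beta\ge0$, let {\em $(\gamma,\beta)$-BRANCH} pay $\gamma k+\beta(k+d-1)$ to a node with $k$ tasks and $d$ children.

\begin{theorem}[Possibility Result]\label{thm:branch}
An exact mechanism that always pays at least $\gamma$ to each winner and at least $\beta$ to each junction exists iff $m\gamma+(m-1)\beta\le1$. Every such mechanism spends at least $m\gamma+(m-1)\beta$, with equality iff it is $(\gamma,\beta)$-BRANCH.
\end{theorem}
\begin{prf}
If the inequality holds, BRANCH is $(v,v(M))$-DIFF with $v(A)=\gamma|A|+\beta(|A|-1)$ for $A\neq\emptyset$, and it meets both guarantees.

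Conversely, let $(v',B)$-DIFF meet them, and fix $A\ne\emptyset$. Below a root with no task, attach a full binary tree with one task at each of its $m$ leaves, chosen to have a node $x$ with $A_x=A$. There are $m$ winners and $m-1$ junctions, so $1\ge B\ge m\gamma+(m-1)\beta$. If the second inequality is tight, so are all the guarantees, and $v'(A)=Y(T,x)=v(A)$.
\end{prf}

\noindent{\bf Discussion:}
\begin{itemize}
\item Theorem~\ref{thm:branch} addresses both objectives of~\cite{nath}. For cost critical tasks, BRANCH is the unique cheapest exact mechanism with the given guarantees. For time critical tasks, fix $\beta$ with $(m-1)\beta\le1$. The largest possible guarantee to the winners is then $(1-(m-1)\beta)/m$, and only BRANCH attains it.
\item Add a player $0$ for the root and set $v(A\cup\{0\})=B-v(M\setminus A)$, following von Neumann and Morgenstern~\cite{vnm}. Exact mechanisms then correspond to nonnegative superadditive constant-sum games with $m+1$ players and total at most $1$. With two players, every such game is additive, which gives the two-headed mechanisms of~\cite{zzz}.
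\item CP concerns connected groups only. Two siblings can gain at their parent's expense by posing as one child, unless $v$ is additive.
\end{itemize}

\section{Approximate Versions of Desirable Properties}
Fix $\epsilon>0$ and put $\delta=\epsilon/(1+\epsilon)$.

\begin{definition}[$\epsilon$-DSP, $\epsilon$-CP]
$R$ is $\epsilon$-DSP if $R(T,C)\le(1+\epsilon)R(T/C,[C])$, and $\epsilon$-CP if $R(T/C,[C])\le(1+\epsilon)R(T,C)$, for all $T$ and all teams $C$. It is {\em $\epsilon$-exact} if it is $\epsilon$-DSP, $\epsilon$-CP and BB.
\end{definition}
Every $\epsilon$-exact mechanism satisfies
\begin{equation}\label{eq:basic}
|R(T,C)-R(T/C,[C])|\le\epsilon R(T,C)\le\epsilon .
\end{equation}
We write $B$ for its reward in the one-node tree. By \eqref{eq:basic}, the total payment is always within $\epsilon$ of $B$.

The basic example, which we call GEOM, averages the geometric mechanism of~\cite{nath} over the tasks. For each task, the node $k\ge0$ steps above its winner receives $(1-\delta)\delta^k/m$. A team meets the chain of a task in a segment, if at all. That segment earns between $1$ and $1/(1-\delta)=1+\epsilon$ times what it earns after collapsing. Thus GEOM is symmetric, $\epsilon$-DSP, CP, BB and SCR.

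Inequality \eqref{eq:basic} does not say how a collapse redistributes money among the other agents, and errors could accumulate over many collapses. The next lemma controls this. A {\em packing} is a family of pairwise disjoint nonempty subsets of $M$. An {\em antichain} is a set $X$ of non-root nodes, none of which is an ancestor of another. It has the packing $P(X)=\{A_x:x\in X\}$, and we put $Y(T,X)=\sum_{x\in X}Y(T,x)$.

For a packing $P$, the star $\St(P)$ has one leaf executing each $A\in P$, and its root executes the remaining tasks. Let $y_P(A)$ be the reward of the leaf $A$, and let $F(P)=\sum_{A\in P}y_P(A)$.

\begin{lemma}\label{lem:local}
If $R$ is $\epsilon$-exact, then $|Y(T,X)-F(P(X))|\le18\epsilon$ for every antichain $X$ of every winning tree $T$.
\end{lemma}
\begin{prf}
The nodes outside the subtrees $T_x$, $x\in X$, form a team $C$. By \eqref{eq:basic}, $Y(T,X)=R(T,V_T)-R(T,C)$ is within $2\epsilon$ of $B-R(T/C,[C])$. The tree $T/C$ is determined by these subtrees and their tasks. Therefore two antichains that carry the same subtrees, possibly in different trees, have totals within $4\epsilon$ of each other.

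Let $X=\{x_1,\dots,x_d\}$ and $P=P(X)$. For $J\subseteq\{1,\dots,d\}$, collapse each $T_{x_j}$ with $j\in J$, and let $g_i(J)$ be the total reward of the $i$th subtree in the resulting tree. The first paragraph gives
\[
\Big|\sum_{i\notin J}\big(g_i(J)-Y(T,x_i)\big)\Big|\le4\epsilon,\qquad
\Big|\sum_{i\in J}\big(g_i(J)-y_P(A_{x_i})\big)\Big|\le4\epsilon .
\]
Choose $J$ uniformly at random. Then $\E\sum_{i\notin J}g_i(J)$ is within $4\epsilon$ of $Y(T,X)/2$, and $\E\sum_{i\in J}g_i(J)$ is within $4\epsilon$ of $F(P)/2$. The second expectation equals $\E\sum_{i\notin J}g_i(J\cup\{i\})$. By \eqref{eq:basic}, $|g_i(J\cup\{i\})-g_i(J)|\le\epsilon g_i(J)$, so by BB the two expectations differ by at most $\epsilon$. Hence $|Y(T,X)-F(P)|/2\le9\epsilon$.
\end{prf}

Suppose that $x\mapsto x'$ is a bijection from an antichain $X$ of $T$ to an antichain of $T'$, with $A_x=A_{x'}$. Split $X$ according to the sign of $Y(T,x)-Y(T',x')$, and apply the lemma to each part in both trees. This gives
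\begin{equation}\label{eq:agree}
\sum_{x\in X}|Y(T,x)-Y(T',x')|\le\eta,\qquad\text{where }\eta=72\epsilon .
\end{equation}
If $R$ is symmetric, it suffices that $|A_x|=|A_{x'}|$, since we can first permute the tasks of $T'$.

\begin{theorem}\label{thm:relay}
Under an $\epsilon$-exact mechanism, the relays of any winning tree receive at most $80\epsilon$ in total. Under GEOM, their total can be arbitrarily close to $\epsilon/(1+\epsilon)$.
\end{theorem}
\begin{prf}
For the second claim, take a long path whose last node executes every task. For the first, we may assume $\epsilon\le1/80$. Let $u$ be a non-relay node of $T$ that has children. From each child, follow the tree down to the first non-relay node, which may be the child itself. Let $D$ be the team formed by $u$ and these paths, including their ends.

Define a new task set $M'$ consisting of the tasks executed in $D$ and the nodes of $\partial D$. Any winning tree for $M'$ can be substituted for $D$ in $T$, by attaching each $T_c$, $c\in\partial D$, below the node that executes $c$. The rewards of the substituted nodes define a mechanism for $M'$. Substitution commutes with collapses, so this mechanism is $\epsilon$-DSP and $\epsilon$-CP. Its total payment is at most
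\[(1+\epsilon)R(T/D,[D])\le(1+\epsilon)^2R(T,D).\]

View $D$ itself as a winning tree for $M'$. The children of $u$ and the ends of the paths form two antichains with the same packing. Their totals differ by the reward of the relays in $D$. By Lemma~\ref{lem:local}, after rescaling the budget, that reward is at most $36\epsilon(1+\epsilon)^2R(T,D)$. As $u$ varies, the teams $D$ cover all relays and contain each node at most twice. The total is therefore at most $72\epsilon(1+\epsilon)^2\le80\epsilon$.
\end{prf}

\subsection{Distance from the Exact Mechanisms}
We compare mechanisms on teams, since these are the groups to which DSP and CP refer. Single agents are included.

\begin{definition}[Distance]
$\dist(R)=\inf_{R^*}\sup_{T,C}|R(T,C)-R^*(T,C)|$, where $R^*$ ranges over exact mechanisms, $T$ over winning trees, and $C$ over teams of $T$.
\end{definition}
A single $R^*$ has to serve for all trees. Under BB, $\dist(R)\le1$. The relays of a long path form a team, so Corollary~\ref{cor:relay} gives
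\begin{equation}\label{eq:geom}
\dist(\mathrm{GEOM})\ge\delta\ge\tfrac12\min\{1,\epsilon\}.
\end{equation}
Both upper bounds use the next lemma. For a function $w$ on sets and a packing $P$, we write $w(P)=\sum_{A\in P}w(A)$.

\begin{lemma}\label{lem:round}
Let $R$ be $\epsilon$-exact. If some $w\ge0$ satisfies $|F(P)-w(P)|\le\kappa$ for all packings $P$, then $\dist(R)\le4\kappa+182\epsilon$.
\end{lemma}
\begin{prf}
Let $\hat v$ be the superadditive cover of $w$, that is, $\hat v(A)$ is the maximum of $w(Q)$ over packings $Q$ of subsets of $A$. It is superadditive, and $\hat v\ge w$.

For a packing $P$, we have $\hat v(P)=w(Q)$ for some packing $Q$ whose members lie inside members of $P$. Form a winning tree in which the root's children have the packing $P$ and its grandchildren have the packing $Q$. Since rewards are nonnegative, Lemma~\ref{lem:local} gives $F(Q)\le F(P)+36\epsilon$. Thus
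\[F(P)-\kappa\le\hat v(P)\le F(P)+\kappa+36\epsilon .\]
In particular, $\hat v(M)\le B+\kappa+37\epsilon$. Let $v=\hat v$ if $\hat v(M)\le B$, and $v=B\hat v/\hat v(M)$ otherwise. Since $\hat v(P)\le\hat v(M)$, this changes the value of any packing by at most $\kappa+37\epsilon$. By Lemma~\ref{lem:local}, every antichain satisfies
\[|Y(T,X)-v(P(X))|\le2\kappa+91\epsilon .\]
A team $C$ with top $x$ earns $Y(T,x)-Y(T,\partial C)$, and $\partial C$ is an antichain. If $x$ is the root, then $|Y(T,x)-B|\le\epsilon$, and otherwise $\{x\}$ is an antichain. Comparison with $(v,B)$-DIFF proves the claim.
\end{prf}

\section{Distinguishable Tasks}
In this section, the mechanism may use the task labels in any way. By \eqref{eq:agree}, two stars nearly agree on the rewards of their common leaves. We need one weight per set of tasks that fits all stars simultaneously. The obvious choice $w(A)=y_{\{A\}}(A)$ has error at most $\eta$ per leaf, which only bounds the total by $\eta m$.

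\subsection{Stability Theorem for Distinguishable Tasks}
We first reduce $m$ to $\sqrt m$ in a lemma that does not involve mechanisms.

\begin{lemma}\label{lem:packing}
Let $\eta\geq0$. Suppose that a function $y_P:P\to[0,1]$ is given for each packing $P$ of an $m$-element set, and that
\[\sum_{A\in P\cap Q}|y_P(A)-y_Q(A)|\le\eta\quad\text{for all packings }P,Q.\]
Then some $w$ with values in $[0,1]$ satisfies $\sum_{A\in P}|y_P(A)-w(A)|\le2561\,\eta\sqrt m$ for all $P$.
\end{lemma}
\begin{prf}
The error is convex and continuous in $w$, which ranges over a cube. By the minimax theorem, it suffices to find, for each distribution $\mu$ on packings, a $w$ that satisfies the bound in expectation over $P\sim\mu$.

For $|A|>\sqrt m$, put $w(A)=y_{\{A\}}(A)$. A packing has at most $\sqrt m$ such members, so they contribute at most $\eta\sqrt m$. We treat the other sets by size classes. Fix an integer $i\ge0$ with $t=2^{-i}\sqrt m\ge1$, and put
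\[\mathcal A=\{A:t/2<|A|\le t\},\qquad r=2i+1,\qquad\lambda=\frac1{8rt}.\]
A packing has at most $2m/t=2^rt$ members in $\mathcal A$. The idea is to replace the companions of a set $A\in P$, in $r$ rounds, by companions that are independent of $P$.

{\em The random process.} Draw $P\sim\mu$. In round $0$, keep each member of $P\cap\mathcal A$ independently with probability $\lambda$, and call the result $Z_0$. In round $j=1,\dots,r$, take a fresh independent copy $Z'_{j-1}$ of $Z_{j-1}$, generated from its own samples of $\mu$. Keep each member of the multiset $Z_{j-1}+Z'_{j-1}$ independently with probability $1/2$, and call the result $Z_j$. Repeated occurrences of a set count as different members. By induction, the expected number of members of $Z_j$ containing a given task is at most $\lambda$.

For a multiset $Z$, let $I(Z)$ be the packing of those members that are disjoint from all other members. Put $P_{-1}=P$ and $P_j=I(Z_j)$. Let $W$ be the part of $Z_r$ that does not originate in the first sample $P$. It is independent of $P$ and of the coins tossed for the members of $P$.

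For $A\in\mathcal A$, let $\xi_A=y_{I(W+\{A\})}(A)$ if $A$ meets no member of $W$, and $\xi_A=0$ otherwise. Define $w(A)$ to be a median of $\xi_A$.

{\em A lower estimate.} Condition on $P$, and let $A\in P\cap\mathcal A$. Let $E_A$ be the event that this member is kept in all rounds. It has probability $\lambda2^{-r}$. Let $G_A$ be the event that $A$ meets no member of $Z'_0,\dots,Z'_{r-1}$, and that no other member of $P$ survives to $Z_r$. Then
\[\Pr[G_A\text{ fails}\mid P]\le r\lambda t+2^rt\cdot\lambda2^{-r}\le1/4 .\]
By the choice of the median, $|y_P(A)-\xi_A|\ge|y_P(A)-w(A)|$ with conditional probability at least $1/2$. So this inequality and $G_A$ hold together with conditional probability at least $1/4$. Given $P$, the event $E_A$ is independent of the pair $(G_A,\xi_A)$. Hence
\begin{equation}\label{eq:lower}
\Phi:=\E\sum_{A\in P\cap\mathcal A}\mathbf 1_{E_A\cap G_A}\,|y_P(A)-\xi_A|
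\ \ge\ \frac{\lambda2^{-r}}4\,\E\sum_{A\in P\cap\mathcal A}|y_P(A)-w(A)| .
\end{equation}

{\em An upper estimate.} On $E_A\cap G_A$, the set $A$ belongs to every $P_j$, and $Z_r=W+\{A\}$. Thus $\xi_A=y_{P_r}(A)$, and
\[|y_P(A)-\xi_A|\le\sum_{j=0}^r|y_{P_{j-1}}(A)-y_{P_j}(A)| .\]
Let $D_j$ be the sum of $|y_{P_{j-1}}(A)-y_{P_j}(A)|$ over the members $A$ of $Z_{j-1}$ (of $P$, if $j=0$) that are kept in round $j$ and belong to $P_{j-1}\cap P_j$. By hypothesis, $D_j\le\eta$. Let $D_j^*$ be the part of this sum due to members originating in $P$.

For $j\ge1$, the multiset $Z_{j-1}$ is built from $2^{j-1}$ independent samples of $\mu$ along a complete binary tree. The symmetries of this tree are transitive on the samples, so each sample has the same expected contribution to $D_j$. Therefore $\E D_j^*\le2^{1-j}\eta$, and this also holds for $j=0$. A member counted in $D_j^*$ survives the remaining rounds with probability $2^{j-r}$, independently of the past. It follows that
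\[\Phi\le\sum_{j=0}^r2^{j-r}\,\E D_j^*\le2(r+1)2^{-r}\eta .\]

Together with \eqref{eq:lower}, this bounds the expected error on $\mathcal A$ by $8(r+1)\eta/\lambda=64r(r+1)t\eta$. The sum over all classes is at most
\[64\eta\sqrt m\sum_{i\ge0}(2i+1)(2i+2)2^{-i}=2560\,\eta\sqrt m .\]
Adding the contribution of the large sets completes the proof.
\end{prf}

\begin{theorem}\label{thm:general}
Let $m\ge1$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Every $\epsilon$-exact mechanism satisfies $\dist(R)\le\min\{1,10^6\epsilon\sqrt m\}$.
\item[(b)] Some $\epsilon$-DSP, CP and BB mechanism satisfies $\dist(R)\ge\frac1{16}\min\{1,\epsilon\sqrt m\}$.
\end{enumerate}
\end{theorem}
\begin{prf}
(a) By \eqref{eq:agree}, Lemma~\ref{lem:packing} applies to the stars with $\eta=72\epsilon$. Now use Lemma~\ref{lem:round}, noting that $4\cdot2561\cdot72+182<10^6$.

(b) For $m\le5$, GEOM suffices by \eqref{eq:geom}. For $m\ge6$, let $q$ be the largest prime power with $q(q-1)\le m$. Then $q\ge3$. Also $q>\sqrt m/2$, since $(\sqrt m/2,\sqrt m]$ contains a power of two.

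{\em The tasks.} Identify $q(q-1)$ of the tasks with the lines of the plane $\mathbb F_q^2$ that are neither rows nor columns. For a point $p$, let $L_p$ be the set of the $q-1$ tasks passing through it. Call two distinct points {\em aligned} if they share a row or a column. For $p\ne p'$, the sets $L_p$ and $L_{p'}$ are disjoint if the points are aligned, and share exactly one task otherwise.

Call $A\subseteq M$ {\em heavy} if $\{p:L_p\subseteq A\}$ has at least three points, two of which are not aligned. The set $M$ is heavy, and supersets of heavy sets are heavy. No two heavy sets are disjoint, because only two points are aligned with both members of a non-aligned pair.

Thus, in any winning tree, the nodes $x$ with $A_x$ heavy form a path starting at the root. Call its last node $z$ the {\em pivot}. No component of $T-z$ executes a heavy set. For the components below $z$, this holds by the choice of $z$. The remaining component, if there is one, executes a set disjoint from $A_z$.

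{\em The mechanism.} Let $U_p$ be the smallest team containing the winners of all tasks in $L_p$, and put
\[\Sigma(T)=\{p:z\notin U_p\},\qquad H=\min\{\delta/2,1/q\}.\]
For $p\in\Sigma(T)$, let $x_p$ be the node of $U_p$ nearest to $z$. If $\Sigma(T)$ is contained in a row, pay $H$ to $x_p$ for each $p\in\Sigma(T)$, and pay the rest of the budget to $z$. Otherwise, pay the whole budget to $z$. The rewards are nonnegative and sum to $1$.

We claim that if $\Sigma(T)$ has three points in one row, then it is contained in that row. Indeed, a point $p\in\Sigma(T)$ outside the row would be non-aligned with two of the three, say $p_1$ and $p_2$. Then $L_p$ meets $L_{p_1}$ and $L_{p_2}$, so all three sets are executed in the same component of $T-z$. That component would execute a heavy set, which is impossible.

{\em Checking $\epsilon$-DSP and CP.} Let $C$ be a team. In $T/C$, the image of $z$ has a heavy task set and none of its children does, so it is the new pivot. The image of $U_p$ is the new $U_p$.

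If $z\notin C$, then $\Sigma(T/C)=\Sigma(T)$, and the image of $x_p$ is the new $x_p$. Every payment follows its recipient, so $R(T,C)=R(T/C,[C])$.

If $z\in C$ and $p\in\Sigma(T)$, then $C$ meets $U_p$ iff it contains $x_p$. Hence
\[\Sigma(T/C)=\{p\in\Sigma(T):x_p\notin C\}.\]
When $\Sigma(T)$ lies in a row, the nodes outside $C$ receive $H|\Sigma(T/C)|$ in both trees, and again $R(T,C)=R(T/C,[C])$. Otherwise $R(T,C)=1$. In that case, the nodes other than $[C]$ are paid only if $\Sigma(T/C)$ lies in a row, and then $|\Sigma(T/C)|\le2$ by the claim. So
\[1\ge R(T/C,[C])\ge1-2H\ge1/(1+\epsilon).\]
This proves both properties.

{\em The distance.} For each row or column $\ell$, consider the star of the packing $\{L_p:p\in\ell\}$. Since $q\ge3$, no $L_p$ contains another, so the pivot is the root and $\Sigma=\ell$. The root receives $1-qH$ in each of the $q$ row stars, and $1$ in each of the $q$ column stars. The two sums of root rewards thus differ by $q^2H$.

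Under any $(v,B)$-DIFF, both sums equal $qB-\sum_pv(L_p)$. By Theorem~\ref{thm:char}, every exact mechanism therefore differs from $R$, at the root of one of these $2q$ stars, by at least
\[\frac{qH}2\ge\min\Big\{\frac{\delta\sqrt m}8,\frac12\Big\}\ge\frac1{16}\min\{1,\epsilon\sqrt m\}.\]
\end{prf}

\noindent{\bf Discussion:}
\begin{itemize}
\item Once $\delta\ge4/\sqrt m$, every exact mechanism differs from this one by at least half the budget in the reward of some single agent. A sybil gain that tends to zero as $m$ grows is thus compatible with a constant distance.
\item Averaging this mechanism with GEOM adds SCR and loses only a factor of two in (b), since GEOM pays the root equally in all $2q$ stars.
\end{itemize}

\section{Identical Tasks}
The last construction tells rows from columns by their task labels, which a symmetric mechanism cannot do. We show that symmetry removes all dependence on $m$. The proof places sets of every scale in one tree, so that the errors at the different scales are averaged rather than added.

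\subsection{Stability Theorem for Identical Tasks}
\begin{theorem}\label{thm:sym}
For all $m\geq1$ and $\epsilon>0$, every symmetric $\epsilon$-exact mechanism satisfies $\dist(R)\le\min\{1,10^5\epsilon\}$. The symmetric mechanism GEOM has distance at least $\frac12\min\{1,\epsilon\}$.
\end{theorem}
\begin{prf}
The lower bound is \eqref{eq:geom}. For the upper bound, let $n$ be the largest power of $4$ with $n\le m$. Call a nonempty set $A$ {\em large} if $|A|>n/4$, and {\em small} otherwise. The {\em scale} of a small set is the least $t\in\{1,4,16,\dots\}$ with $t\ge|A|$. It satisfies $t<4|A|$ and divides $n/4$.

{\em The weights.} For large $A$, put $w(A)=y_{\{A\}}(A)$. For each scale $t$, consider the tree in which $n/t$ paths of $t$ nodes hang from the root. Each path node executes one task, and the root executes the rest. For $A$ of scale $t$, let $w(A)$ be the total reward of the lowest $|A|$ nodes of one path. By symmetry, the choice of path and of labels does not matter.

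An antichain $X$ with at most $n/t$ nodes, all with task sets of scale $t$, can be matched to nodes on distinct paths with task sets of the same sizes. By \eqref{eq:agree}, every such antichain satisfies
\begin{equation}\label{eq:scale}
\sum_{x\in X}e(x)\le\eta,\qquad\text{where }e(x)=|Y(T,x)-w(A_x)| .
\end{equation}

Fix a packing $P$. It has at most $15$ large members, since $n/4>m/16$. By \eqref{eq:agree}, each has $|y_P(A)-w(A)|\le\eta$. The scales of its small members sum to less than $4m<16n$. Take them in decreasing order of scale and fill groups of total scale $n/4$. By divisibility, every group but the last is filled exactly, so there are at most $64$ groups. We will show that each group $\mathcal G$ satisfies
\begin{equation}\label{eq:group}
\sum_{A\in\mathcal G}|y_P(A)-w(A)|\le3\eta .
\end{equation}
Lemma~\ref{lem:round} with $\kappa=(15+3\cdot64)\eta=14904\epsilon$ then proves the theorem.

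{\em A random tree.} Let $\mathcal G_t$ consist of the members of $\mathcal G$ of scale $t$, and consider only scales with $\mathcal G_t\ne\emptyset$. Number $n$ of the tasks $0,\dots,n-1$. A {\em $t$-box} is one of the $n/t$ intervals $[jt,(j+1)t)$ of these tasks. Label each $t$-box independently with a uniformly random $A\in\mathcal G_t$, and call its first $|A|$ tasks its {\em prefix}.

A box is {\em spoiled} if the prefix of some larger box meets it without containing it. Each larger box spoils at most one $t$-box. So the number of spoiled $t$-boxes is at most
\[\frac nt\Big(\frac14+\frac1{16}+\cdots\Big)=\frac n{3t}.\]
The prefixes of the unspoiled boxes are distinct, and any two are nested or disjoint. Order them by inclusion below a new root. Assign each task to the smallest of them containing it, or to the root if there is none. This gives a winning tree $T$ with one node $x$ for each unspoiled box, where $A_x$ is the prefix of that box. The nodes of each scale form an antichain to which \eqref{eq:scale} applies.

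{\em A random antichain.} Go through the scales in decreasing order. At scale $t$, select uniformly at random $|\mathcal G_t|$ distinct unspoiled $t$-boxes that do not lie in a previously selected box. The selected boxes have total length at most $n/4$, so the number available is at least
\[\frac nt\Big(1-\frac13-\frac14\Big)=\frac{5n}{12t}\ge|\mathcal G_t| .\]
The selected boxes are disjoint, so their nodes form an antichain $X$. Given all the labels, a fixed $t$-box is selected with probability at most $12t|\mathcal G_t|/(5n)$. By \eqref{eq:scale},
\[\E\sum_{x\in X}e(x)\le\sum_t\frac{12t|\mathcal G_t|}{5n}\,\eta\le\frac35\eta .\]

The selection at scale $t$ does not depend on the labels at scale $t$. Hence each $A\in\mathcal G_t$ labels some selected box with probability $1-(1-1/|\mathcal G_t|)^{|\mathcal G_t|}>3/5$. Let $\mathcal G'$ be the set of members of $\mathcal G$ for which this happens. Match each $A\in\mathcal G'$, viewed as a leaf of $\St(P)$, to one selected node with label $A$. The matching preserves sizes, so \eqref{eq:agree} gives
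\[\sum_{A\in\mathcal G'}|y_P(A)-w(A)|\le\eta+\sum_{x\in X}e(x).\]
Taking expectations, $\frac35\sum_{A\in\mathcal G}|y_P(A)-w(A)|\le\frac85\eta$, which implies \eqref{eq:group}.
\end{prf}

\noindent{\bf Discussion:} Every mechanism for one task is symmetric. So every $\epsilon$-DSP, CP and BB mechanism in the model of~\cite{nath} is within $O(\epsilon)$ of a fixed two-headed mechanism, on all segments of all winning chains.

\section{Conclusions and Future Work}
For budgeted mechanisms that depend only on the winning tree, sybil-proofness and collapse-proofness together leave exactly the differential mechanisms. These can reward winners and junctions, but not relays. Tolerating gains of a factor $1+\epsilon$ moves only $O(\epsilon)$ of the budget to the relays. The worst-case distance from the exact mechanisms is of order $\min\{1,\epsilon\}$ for identical tasks and $\min\{1,\epsilon\sqrt m\}$ for distinguishable tasks.

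We have not optimized the constants, so the upper bounds are numerically informative only for very small $\epsilon$. Finding the sharp constants is open. So is the case of rewards that also depend on the unsuccessful parts of the recruitment tree.

\begin{thebibliography}{99}
\bibitem{babaioff} M. Babaioff, S. Dobzinski, S. Oren, A. Zohar. On Bitcoin and red balloons. ACM EC, 2012.
\bibitem{chen} W. Chen, Y. Wang, D. Yu, L. Zhang. Sybil-proof mechanisms in query incentive networks. ACM EC, 2013.
\bibitem{cddk} F. Chierichetti, A. Das, A. Dasgupta, R. Kumar. Approximate modularity. FOCS, 2015.
\bibitem{ds} I. Dinur, D. Steurer. Direct product testing. CCC, 2014.
\bibitem{dm} J. R. Douceur, T. Moscibroda. Lottery trees: motivational deployment of networked systems. SIGCOMM, 2007.
\bibitem{emek} Y. Emek, R. Karidi, M. Tennenholtz, A. Zohar. Mechanisms for multi-level marketing. ACM EC, 2011.
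\bibitem{fft} U. Feige, M. Feldman, I. Talgam-Cohen. Approximate modularity revisited. STOC, 2017. arXiv:1612.02034.
\bibitem{ju} B.-G. Ju. Coalitional manipulation on networks. University of Kansas Working Paper 200410, 2004.
\bibitem{kalton} N. J. Kalton, J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. Trans. Amer. Math. Soc. 278, 1983.
\bibitem{kr} J. Kleinberg, P. Raghavan. Query incentive networks. FOCS, 2005.
\bibitem{lm} Y. Lv, T. Moscibroda. Fair and resilient incentive tree mechanisms. Distributed Computing 29(1), 2016.
\bibitem{nath} S. Nath, P. Dayama, D. Garg, Y. Narahari, J. Zou. Mechanism design for time critical and cost critical task execution via crowdsourcing. WINE, 2012. arXiv:1208.1676.
\bibitem{vnm} J. von Neumann, O. Morgenstern. Theory of Games and Economic Behavior. Princeton University Press, 1944.
\bibitem{pickard} G. Pickard, W. Pan, I. Rahwan, M. Cebrian, R. Crane, A. Madan, A. Pentland. Time-critical social mobilization. Science 334, 2011.
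\bibitem{zzz} Yao Zhang, X. Zhang, Dengji Zhao. Sybil-proof answer querying mechanism. IJCAI, 2020. arXiv:2005.13224.
\bibitem{zt} Youjia Zhang, P. Tang. Collusion-proof and sybil-proof reward mechanisms for query incentive networks. AAAI, 2023. arXiv:2302.06061.
\bibitem{zmj} Dong Zhao, H. Ma, X. Ji. Generalized lottery trees: budget-consistent incentive tree mechanisms for crowdsourcing. arXiv:1812.09433, 2018.
\end{thebibliography}

\end{document}
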